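# The Union-Closed Sets Problem for Several Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A union-closed family can be viewed as a code for the OR multi-access channel which the users share and which contains every channel output. We ask what happens when each user has its own code. Call $K\ge2$ binary codes *cross-closed* if the OR of two words from different codes always lies in both codes. We show that the analogue of Frankl's conjecture fails for every $K$: all frequencies can be made arbitrarily close to $1-\max_x xh(x)\approx0.38305$, where $h$ is the binary entropy function. This is nearly optimal, because the inequality behind Yu's numerical bound $0.38234$ also applies to cross-closed codes. Under an average input constraint, we determine the largest rate of cross-closed codes for every $K$. This gives the sharp analogue of Reimer's average set size theorem. With $\phi$ the golden ratio, the constant $1/2$ is replaced by $\log_\phi2-1\approx0.44042$ for $K\le25$, and by a larger constant for $K\ge26$.

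## 1. Introduction

Let $\Omega:=\{0,1\}$, and identify subsets of $[n]$ with their indicator words in $\Omega^n$, so that union becomes the coordinatewise OR, written $\vee$. For $A,B\subseteq\Omega^n$, put $A\vee B:=\{x\vee y:x\in A,\ y\in B\}$. A code $A$ is *OR-closed* if $A\vee A\subseteq A$. The *frequency* of coordinate $i$ in $A$ is the proportion of words $x\in A$ with $x_i=1$, and $p_A$ denotes the largest frequency.

**Conjecture 1** (Frankl). If $A$ is OR-closed and $|A|\ge2$, then $p_A\ge1/2$.

The history of this conjecture is surveyed in [2]. Its averaged counterpart is a theorem of Reimer [11]: the words of an OR-closed code $A$ have average weight at least $\frac12\log_2|A|$.

Gilmer [6] obtained the first constant lower bound on $p_A$ by estimating the entropy of the OR of two independent words. His method gives $\frac{3-\sqrt5}{2}\approx0.38197$ [1,4,10,12], which is optimal for approximately closed codes [4]. Sawin [12] proposed using dependent words, and Yu [13] and Cambie [3] evaluated this proposal numerically, obtaining $0.38234$. Liu [8] introduced conditionally i.i.d. couplings. With these, Jiang [7] and Costa and Sadhu [5] reached $0.38288$, and showed that their pointwise inequalities can give essentially no more.

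Yu [13, Section 5] interprets the conjecture in terms of the OR multi-access channel. Two users send words from one code, each input coordinate has mean at most $t$, and the output must lie in the code again. In a multi-access channel, however, users normally have different codes. We therefore call nonempty codes $A_1,\dots,A_K\subseteq\Omega^n$ **cross-closed** if
$$A_k\vee A_l\subseteq A_k\cap A_l\qquad\text{for all }k\ne l .$$
For equal codes this is OR-closure. What do Frankl's conjecture and Reimer's theorem become for cross-closed codes? We have not found this question in the literature.

This paper shows that Frankl's constant $1/2$ drops to a number between $0.38196$ and $0.38306$. Thus the coupling bounds above are close to optimal for an exact, zero-error problem. We do not determine this threshold exactly. We do solve the averaged problem exactly, for every $K$.

## 2. Main Results

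Throughout, $K\ge2$, $\log$ has base 2, $h$ is the binary entropy function, and $\phi:=\frac{1+\sqrt5}2$. Given cross-closed codes, let $X_k=(X_{k,1},\dots,X_{k,n})$ be uniform on $A_k$, and put
$$R:=\frac1{Kn}\sum_k\log|A_k|,\qquad p_{\max}:=\max_kp_{A_k},\qquad \bar p:=\frac1{Kn}\sum_{k,i}\mathbb P(X_{k,i}=1).$$
Optimizing over all $n$ and all cross-closed $K$-tuples, define
$$t_K:=\inf\{p_{\max}:R>0\},\qquad c_K:=\inf\{\bar p/R:R>0\},$$
$$C_K^{\max}(t):=\sup\{R:p_{\max}\le t\},\qquad C_K(t):=\sup\{R:\bar p\le t\}.$$
Thus $t_K$ corresponds to Frankl's constant and $c_K$ to Reimer's.

The function $(1-a)h(a)$ is strictly log-concave, with its maximum at $a_*\approx0.2965$. Put
$$\tau:=1-(1-a_*)h(a_*)\approx0.38305 .$$
For $t\in(\tau,1/2]$, let $a_t\in(a_*,1/2]$ be the solution of $(1-a)h(a)=1-t$.

**Theorem 1.** *For every $K$ and every $t\in(\tau,1/2]$, we have $C_K^{\max}(t)\ge h(a_t)^2$. In particular, $t_K\le\tau$.*

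For example, arrange the coordinates in an $8\times8$ board of large equal cells. Let $B_1$ consist of the words that fill one row with ones and have density $0.295$ in every other cell. Define $B_2$ likewise with columns. Let $U$ consist of all words that fill some row and some column. Then $B_1\cup U$ and $B_2\cup U$ are cross-closed. Since $h(0.295)>7/8$, the set $U$ is negligible, and all frequencies tend to $0.383125$ as the cells grow.

Yu [13, Section 5] suggests controlling couplings by hypercontractivity in place of maximal correlation. Our construction limits what such couplings can prove.

**Corollary 1.** *Fix $t\in(\tau,1/2]$ and $r_1,r_2\ge1$ with $1/r_1+1/r_2>1$. There are $n$ and $B\subseteq\Omega^n$ with $p_B\le t$ and the following property. If $X,Y$ are both uniform on $B$, and*
$$\mathbb E f(X)g(Y)\le\|f(X)\|_{r_1}\|g(Y)\|_{r_2}\quad\text{for all }f,g\ge0,$$
*then $H(X\vee Y)<H(X)$.*

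In the other direction, known single-code inequalities transfer to several codes. Let $\varphi(p,q):=\operatorname{median}\{\max\{p,q\},1/2,p+q\}$.

**Proposition 1.** *(a) Let $t\in(0,1/2)$, $\alpha\in[0,1]$ and $\gamma>1$. Suppose that*
$$(1-\alpha)\,\mathbb E_{P_p^{\otimes2}}h(p+q-pq)+\alpha\,\mathbb E_{P_{pq}}h(\varphi(p,q))\ge\gamma\,\mathbb Eh(p)\tag{1}$$
*for every finitely supported symmetric law $P_{pq}$ on $[0,1]^2$ with $\mathbb Ep\le t$. Then $t_K\ge t$ for every $K$.*

*(b) The computer-assisted inequalities of [7], stated in (5) below, imply $t_K\ge0.38288-1/K$.*

By [12, Lemma 3], (1) holds with $\alpha=0$ and some $\gamma>1$ for each $t<\frac{3-\sqrt5}2$. Hence
$$\tfrac{3-\sqrt5}2\le t_K\le\tau .$$
The numerical optimizations in [13,3] give (1) at $t=0.38234$. Granting them, Yu's bound is within $0.0008$ of the true threshold for every $K$. By (b), the remaining gap is below $0.0002$ for large $K$.

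We now turn to the average constraint. For $s\in[0,1]$, define
$$G_K(s):=\max_{m\in\{0,\dots,K-1\}}\frac{m(2Ks-m-1)}{K(K-1)} .$$
This is the piecewise linear function with $G_K(m/K)=\frac{m(m-1)}{K(K-1)}$ for $m=0,\dots,K$.

**Theorem 2.** *For every $K$ and every $t\in(0,1/2]$,*
$$C_K(t)=\max\big\{ws\,h(a):\ w,s,a\in[0,1],\ \ G_K(s)\le s\,h(a),\ \ w(1-s+sa)\le t\big\}.\tag{2}$$

**Corollary 2.** *We have $c_K=\log_\phi2-1\approx0.44042$ for $2\le K\le25$, and $c_K>\log_\phi2-1$ for $K\ge26$. Moreover,*
$$\lim_{K\to\infty}c_K=\min_{3/8\le a\le1/2}\frac{1-(1-a)h(a)}{h(a)^2}\approx0.44202 .$$

The same converse shows that Theorem 1 is asymptotically sharp on an interval.

**Corollary 3.** *For every $K$ and every $t\in[0.411,1/2]$,*
$$h(a_t)^2\le C_K^{\max}(t)\le h(a_t)^2+\frac1{K-1}.$$

The proofs are given in Sections 3–6, and they use several earlier ideas. Mixing words of fixed density with all-one words appears in [12, Example 5], and adjoining a negligible up-set appears in [4]. Our construction assigns the all-one parts to different places for different users. The converse uses sequential couplings [12,13] with common randomness [8]. Bounding their entropy below by products is also the approach of [5,7]. For $K=2$, the tensorization step is of reverse Brascamp–Lieb type [9].

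## 3. Proof of Theorem 1 and Corollary 1

**Lemma 1.** *Let $\mathcal I$ be a finite set of cells and $\mathcal J$ a finite set of labels. For $k\in[K]$ and $j\in\mathcal J$, let $O_{k,j}\subseteq\mathcal I$ have size $s|\mathcal I|$, with $O_{k,j}\ne O_{k,j'}$ for $j\ne j'$. Suppose that*
$$|O_{k,j}\cap O_{l,j'}|\le g|\mathcal I|\quad\text{whenever }k\ne l,$$
*and that $g<s\,h(a)$ for some $a\in(0,1)$. Give each cell $N$ coordinates. Then there are cross-closed codes such that, as $N\to\infty$, we have $R\to s\,h(a)$ and the frequency in $A_k$ of each coordinate of cell $\omega$ tends to*
$$1-(1-a)\,\frac{|\{j:\omega\in O_{k,j}\}|}{|\mathcal J|}.$$

*Proof.* Here $n=N|\mathcal I|$. Let $B_{k,j}$ be the set of words that have exactly $\lfloor aN\rfloor$ ones in each cell of $O_{k,j}$ and equal 1 elsewhere. For fixed $k$, these sets are disjoint and have the same size $2^{sh(a)n+o(n)}$. Let $B_k:=\bigcup_jB_{k,j}$. The frequencies in $B_k$ have the stated limits.

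Let $U$ be the set of words that equal 1 outside $O_{k,j}\cap O_{l,j'}$ for some $k\neq l$ and some $j,j'$. Then $U$ is an up-set, $B_k\vee B_l\subseteq U$ for $k\ne l$, and
$$|U|\le K^2|\mathcal J|^22^{gn}.$$
Put $A_k:=B_k\cup U$. For $k\ne l$ we have $A_k\vee A_l\subseteq U\subseteq A_k\cap A_l$. Since $|U|/|B_k|\to0$, adjoining $U$ changes neither the limiting rate nor the limiting frequencies. ∎

Fix $t\in(\tau,1/2]$ and $a\in(a_*,a_t)$, so that $(1-a)h(a)>1-t$. Choose a rational $s=m/L<h(a)$ with $1-s(1-a)<t$. Take
$$\mathcal I=\mathbb Z_L^K,\qquad\mathcal J=\mathbb Z_L,\qquad O_{k,j}=\{\omega:\omega_k-j\in\{1,\dots,m\}\}.$$
Sets belonging to different users meet in a proportion $g=s^2<s\,h(a)$ of the cells. Each cell lies in $O_{k,j}$ for exactly $m$ labels $j$. By Lemma 1, all frequencies tend to $1-s(1-a)<t$, and $R\to s\,h(a)$. Letting $s\uparrow h(a)$ and then $a\uparrow a_t$ proves Theorem 1.

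For Corollary 1, keep $a$ and $s$ fixed. Choose $K$ so large that
$$\varepsilon:=K^{1-1/r_1-1/r_2}<s\,h(a)-s^2 .$$
Let $B:=\bigcup_kB_k$, so that $p_B\le t$ for large $N$. The sets $B_k$ have equal sizes. They are disjoint, because the all-one cells of a word determine $(k,j)$.

Apply the hypercontractive inequality to the indicator of each $B_k$. It shows that $X$ and $Y$ lie in the same $B_k$ with probability at most $\varepsilon$. Otherwise $X\vee Y\in U$. Therefore
$$H(X\vee Y)\le1+\log|U|+\varepsilon n\le(s^2+\varepsilon)n+O(1).$$
For large $N$, this is smaller than $H(X)=s\,h(a)n+o(n)$. ∎

## 4. Proof of Proposition 1

We first recall the sequential construction [13, Lemma 1], which is also used in Section 5. Put
$$p_{k,i}:=\mathbb P(X_{k,i}=1\mid X_{k,1},\dots,X_{k,i-1}).$$
A *rule* specifies a coupling of Bernoulli variables for each choice of their means. Apply a rule to the means $(p_{k,i})_k$ for $i=1,\dots,n$, with fresh randomness at each step. Each resulting word $X_k$ is uniform on $A_k$.

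Suppose that, under the rule, the OR of two bits with means $p,q$ has mean $z(p,q)$. The chain rule, with further conditioning on all earlier bits, gives
$$H(X_k)=\sum_i\mathbb Eh(p_{k,i}),\qquad H(X_k\vee X_l)\ge\sum_i\mathbb Eh(z(p_{k,i},p_{l,i})).\tag{3}$$
For cross-closed codes and $k\ne l$, every coupling satisfies
$$H(X_k\vee X_l)\le\log|A_k\cap A_l|\le\tfrac12\big(H(X_k)+H(X_l)\big).\tag{4}$$

**Part (a).** Suppose $p_{\max}\le t$ and $R>0$. Relabel the codes so that $H(X_1)+H(X_2)>0$.

For finitely supported signed measures on $[0,1]$, put $Q(\mu,\nu):=\iint h(xy)\,\mu(dx)\nu(dy)$. The expansion
$$(\ln2)\,h(xy)=xy(1-\ln x-\ln y)-\sum_{j\ge2}\frac{x^jy^j}{j(j-1)}$$
shows that $Q(\delta,\delta)\le0$ whenever $\int x\,d\delta=0$. This is the concavity observed in [1].

Fix $i$. Let $\mu,\nu$ be the laws of $1-p_{1,i}$ and $1-p_{2,i}$, with means $m_1,m_2\ge1-t$. By symmetry, assume $m_1\ge m_2$. Taking $\delta=\mu/m_1-\nu/m_2$ gives
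$$2Q(\mu,\nu)\ge\frac{m_2}{m_1}Q(\mu,\mu)+\frac{m_1}{m_2}Q(\nu,\nu)\ge\frac{m_2}{m_1}\big(Q(\mu,\mu)+Q(\nu,\nu)\big).$$
With $\bar\mu:=(\mu+\nu)/2$ and $r:=2m_2/(m_1+m_2)$, it follows that $Q(\mu,\nu)\ge r\,Q(\bar\mu,\bar\mu)$.

The number $\varphi(p,q)$ lies between $\max\{p,q\}$ and $\min\{p+q,1\}$, so some two-user rule has $z=\varphi$. Let $P'$ be the symmetrized law of $(p_{1,i},p_{2,i})$ under this rule. The law $rP'+(1-r)\delta_{(1,1)}$ has marginal mean $1-m_2\le t$. Apply (1) to it and divide by $r$. Together with the bound on $Q(\mu,\nu)$, this gives
$$(1-\alpha)Q(\mu,\nu)+\alpha\,\mathbb E_{P'}h(\varphi(p,q))\ge\frac\gamma2\big(\mathbb Eh(p_{1,i})+\mathbb Eh(p_{2,i})\big).$$
Sum over $i$, and apply (3) and (4) to the independent rule and to the rule $\varphi$. We obtain $\gamma\le1$, a contradiction.

**Part (b).** Jiang [7, Proposition 3.1 and Sections 5–9] constructs a rule in which each user produces its bit by the same procedure, from its own mean, a common random variable and private randomness. Write $\rho(x,y)$ for the probability that both bits are 0 when their separate probabilities of being 0 are $x,y$. Jiang also gives a function $\psi\ge0$ and a weight $\beta\in[0,1]$ such that, for $\kappa=0.61711475$ and all $x,y\in[0,1]$,
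$$h(\rho(x,y))\ge\psi(x)\psi(y),\qquad2\kappa\big[(1-\beta)h(xy)+\beta\psi(x)\psi(y)\big]\ge xh(y)+yh(x).\tag{5}$$

Choose $k,l\in[K]$ independently and uniformly. Generate a word of $A_k$ and a word of $A_l$, using separate private randomness even if $k=l$. At coordinate $i$, let $x,y$ be their conditional probabilities of 0. Under the independent rule, $x$ and $y$ are i.i.d. Under Jiang's rule, they have the same marginal law and are i.i.d. given the earlier common randomness. In the latter case $\mathbb E\psi(x)\psi(y)\ge(\mathbb E\psi(x))^2$.

Now (3) and (5) show that the two values of the entropy of the OR, conditioned on $(k,l)$ and weighted by $1-\beta$ and $\beta$, sum to at least $(1-p_{\max})nR/\kappa$. Each value is at most $(1+1/K)nR$: use (4) when $k\ne l$, and the bound $2H(X_k)$ when $k=l$. Hence $R>0$ implies $p_{\max}\ge1-\kappa-\kappa/K\ge0.38288-1/K$. ∎

## 5. Proof of Theorem 2

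Write $V(t)$ for the maximum in (2). The ratio $G_K(s)/s$ vanishes on $(0,1/K]$ and increases strictly from 0 to 1 on $[1/K,1]$.

We first prove $C_K(t)\ge V(t)$. Take a feasible triple with positive value. By slightly decreasing $w$ and then $s$, we may assume that $s$ is rational, $s<1$, and both constraints are strict. Write $Ks=m+\theta$, with $m$ an integer and $0\le\theta<1$.

Assign a subset of $[K]$ to each cell. A proportion $1-\theta$ of the cells receive the $m$-subsets, each equally often. The other cells receive the $(m+1)$-subsets, each equally often. Use a single label, and let $O_k$ consist of the cells whose subset contains $k$. Lemma 1 applies with $g=G_K(s)$, giving $R\to s\,h(a)$ and $\bar p\to1-s+sa$. Appending zeros to every word preserves cross-closure and multiplies both limits by $w$. This proves the lower bound.

For the converse, fix $a\in[3/8,1/2]$ and put
$$\lambda:=\log\frac{1-a}a,\qquad b:=\frac{a^2}{2a-1/2}\in\Big[\frac12,\frac9{16}\Big].$$
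We use the following rule. All users see one variable $W$, uniform on $[0,1]$. A user with mean $p$ outputs 0 if $W>\max\{p,b\}$. Otherwise it outputs 1 with probability $p/\max\{p,b\}$, using private randomness. For any two users,
$$z(p,q)=p+q-\frac{pq}{\max\{p,q,b\}} .$$
This function is nondecreasing in each variable, and $z(a,a)=1/2$.

We round each mean $p$ at random to one of three symbols $0,1,*$. Let $d(p):=p\log\frac pa+(1-p)\log\frac{1-p}{1-a}$. The rounding probabilities are
$$\pi_0(p):=\frac{d(p)}{d(0)}\mathbf 1\{p\le a\},\qquad\pi_1(p):=\frac{d(p)}{d(1)}\mathbf 1\{p\ge a\},\qquad\pi_*:=1-\pi_0-\pi_1 .$$
They lie in $[0,1]$ because $d$ is convex and vanishes at $a$. Since
$$d(p)=\lambda p+\log\tfrac1{1-a}-h(p)=\pi_0(p)\log\tfrac1{1-a}+\pi_1(p)\log\tfrac1a,$$
we have the identity
$$h(p)=\pi_*(p)\log\tfrac1a-\lambda\big(1-\pi_0(p)-p\big).\tag{6}$$

**Lemma 2.** *For $a\in[3/8,1/2]$ and all $p,q\in[0,1]$,*
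$$h(z(p,q))\ge\pi_*(p)\pi_*(q)+\tfrac12\pi_*(p)\pi_0(q)+\tfrac12\pi_0(p)\pi_*(q).\tag{7}$$

*Proof.* We first show that
$$h(z(p,p))\ge\pi_*(p).\tag{8}$$
We use the standard bound $1-h(z)\le(1-2z)^2$ and Pinsker's inequality $(\ln2)\,d(p)\ge2(p-a)^2$. Write $z:=z(p,p)$ and $\ell:=\ln\frac1{1-a}$.

*Case 1: $p\ge b$.* Here $z=p\ge1/2$, so $1-p\le h(p)/2$. By (6),
$$\pi_*(p)=\frac{h(p)+\lambda(1-p)}{\log(1/a)}\le h(p)\,\frac{1+\lambda/2}{\log(1/a)}=h(p)\,\pi_*(1/2)\le h(p).$$

*Case 2: $a\le p\le b$.* The function $z=2p-p^2/b$ is concave, with slope $1/a-2\le2/3$ at $a$. Thus $0\le z-\frac12\le\frac23(p-a)$. Since $\ln(1/a)<1$,
$$1-h(z)\le\tfrac{16}9(p-a)^2\le\frac{2(p-a)^2}{\ln(1/a)}\le\pi_1(p).$$

*Case 3: $p=ua$ with $1/2\le u\le1$.* We have $1-2z=(1-u)\big(1-(4a-1)u\big)$, which lies in $[0,\frac34(1-u)]$. Also $\ell\le32a^2/9$ on $[3/8,1/2]$. Indeed, this holds at $3/8$ because $\ln(8/5)<1/2$, and the right side has the larger derivative. Hence
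$$1-h(z)\le\tfrac9{16}(1-u)^2\le\frac{2a^2(1-u)^2}{\ell}\le\pi_0(ua).\tag{9}$$

*Case 4: $p=ua$ with $0\le u\le1/2$.* Here $1/2\ge z\ge(a+\frac14)u\ge\frac58u$. It suffices to show that $\Delta(u):=h(5u/8)-\pi_*(ua)$ is nonnegative. We have
$$u\,\Delta''(u)=\frac{a}{\ell\,(1-au)}-\frac{5}{8\ln2\,(1-5u/8)}<0,$$
because $a/\ell\le1/(1+a/2)<0.85<5/(8\ln2)$ and $a\le5/8$. So $\Delta$ is concave. Also $\Delta(0)=0$. Finally, $1-h(5/16)\le9/64\le\pi_0(a/2)$ by (9), so $\Delta(1/2)\ge0$. This proves (8).

To deduce (7), assume $p\le q$.

If $q\le a$, then $\frac12\big(z(p,p)+z(q,q)\big)\le z(p,q)\le\frac12$. Monotonicity and concavity of $h$, together with (8), give $h(z(p,q))\ge\frac12\big(\pi_*(p)+\pi_*(q)\big)$. This is (7), since $\pi_0=1-\pi_*$ on $[0,a]$.

If $p\ge a$, then $\frac12\le z(p,q)\le z(q,q)$. Hence $h(z(p,q))\ge\pi_*(q)$, which implies (7).

If $p\le a\le q$, then $z(p,a)\le z(p,q)\le z(a,q)$. Concavity of $h$ and the two preceding cases give
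$$h(z(p,q))\ge\min\Big\{\frac{1+\pi_*(p)}2,\ \pi_*(q)\Big\}\ge\frac{1+\pi_*(p)}2\,\pi_*(q).$$
This is again (7). ∎

For $0\le\sigma\le w$, define the convex function
$$\tilde G(w,\sigma):=\max_{m\in\{0,\dots,K-1\}}\frac{2mK\sigma-m(m+1)w}{K(K-1)} .$$
It equals $w\,G_K(\sigma/w)$ when $w>0$.

**Lemma 3.** *For every $a\in[3/8,1/2]$ and every cross-closed $K$-tuple, there are $0\le\sigma\le w\le1$ such that*
$$\tilde G(w,\sigma)\le R=\sigma\log\tfrac1a-\lambda(w-\bar p).\tag{10}$$

*Proof.* Generate all $K$ words by the rule above, and choose $I$ uniformly in $[n]$. Given $(p_{k,I})_k$, round these $K$ means independently. Let $M$ and $D$ count the symbols $*$ and $0$, respectively. Put
$$\sigma:=\mathbb EM/K,\qquad w:=1-\mathbb ED/K .$$
Averaging (6) gives the equality in (10). Averaging (3), (4) and (7) over ordered pairs $k\ne l$ gives
$$R\ge\frac{\mathbb E[M(M+D-1)]}{K(K-1)} .$$

Let $J:=M+D\le K$. For integers $J$ and $m$ we have $(J-m)(J-m-1)\ge0$, that is, $J(J-1)\ge2mJ-m(m+1)$. If $J\ge1$, multiply by $M/J$ and use $M/J\le1-D/K$. For $m\ge0$ this yields
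$$M(J-1)\ge2mM-m(m+1)(1-D/K).$$
The same inequality is trivial if $J=0$. Take expectations and maximize over $m$. ∎

Next we show that the range of $a$ in Lemma 3 suffices. For $a\in(0,1/2]$, let $s(a)\in(1/K,1]$ solve $G_K(s)=s\,h(a)$, and put
$$c(a):=\frac{1-s(a)+a\,s(a)}{s(a)h(a)}=\frac{1/s(a)-1+a}{h(a)} .$$

**Lemma 4.** *(i) We have $c(a)\ge\log_\phi2-1$. Equality holds if and only if $a=\phi^{-2}$ and $h(\phi^{-2})\ge1-\frac1{K-1}$.*

*(ii) The function $c$ decreases on $(0,3/8]$.*

*(iii) For $t\in(0,1/2]$, the maximum in (2) is positive and is attained with $a\in[3/8,1/2]$.*

*Proof.* By the definition of $G_K$, the quantity $1/s(a)$ is a continuous piecewise affine function of $h(a)$. Its slopes are $-\frac{K(K-1)}{m(m+1)}\le-1$, for $1\le m\le K-1$. The slope equals $-1$ only on the last piece, where $h(a)\ge1-\frac1{K-1}$. Since $s(1/2)=1$, we get $1/s(a)\ge2-h(a)$, with equality exactly on that piece. Hence
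$$c(a)\ge\frac{1+a}{h(a)}-1 .$$
Since $\phi^{-2}+\phi^{-1}=1$, Gibbs' inequality gives $h(a)\le(1+a)\log\phi$, with equality only at $a=\phi^{-2}$. This proves (i).

For $a\le3/8$, away from finitely many breakpoints, the slope bound and (i) give
$$h(a)c'(a)\le1-\big(1+c(a)\big)h'(a)\le1-1.44\log(5/3)<0 .$$
This proves (ii).

The triple $(w,s,a)=(t,1/K,1/2)$ is feasible, so $V(t)>0$. In an optimal triple, replace $a$ by $\min\{a,1-a\}$ and then $s$ by $s(a)$. Neither change lowers the value or raises the cost $w(1-s+sa)$. The cost is now $c(a)$ times the value. If $a<3/8$, replace $(s(a),a)$ by $(s(3/8),3/8)$, and reduce $w$ so that the value is unchanged. This is possible because $s(a)h(a)$ increases with $a$. By (ii), the cost does not rise. ∎

We now complete the converse. Use the variables $v=(w,\sigma,y)=(w,\ ws,\ ws(1-a))$. Then $V(t)$ is the maximum of the concave function $F(v):=\sigma h(y/\sigma)$ subject to
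$$0\le y\le\sigma\le w\le1,\qquad w-y\le t,\qquad\tilde G(w,\sigma)\le F(v).\tag{11}$$
Let $v_0$ be a maximizer given by Lemma 4, and fix its value of $a\in[3/8,1/2]$. The tangent plane to $F$ at $v_0$ is
$$\Lambda(v):=\sigma\log\tfrac1a-\lambda y .$$
Thus $F\le\Lambda$ and $\Lambda(v_0)=V(t)$.

Suppose that some cross-closed codes have $\bar p\le t$ and $R>V(t)$. By Lemma 3, the point $v_1:=(w,\sigma,w-\bar p)$ satisfies $\tilde G\le\Lambda$ and $\Lambda=R>V(t)$. The point $v_2:=(t,\ t/K,\ t/(2K))$ satisfies $\tilde G=0<F\le\Lambda$. So a point $v_3$ on the segment from $v_1$ to $v_2$, sufficiently near $v_1$, satisfies both $\tilde G<\Lambda$ and $\Lambda>V(t)$. All these points satisfy $0\le\sigma\le w\le1$ and $w-y\le t$.

Consider $(1-\eta)v_0+\eta v_3$ for small $\eta>0$. It satisfies $0<y<\sigma$, because $v_0$ does. At this point $F=\Lambda-O(\eta^2)$. By convexity of $\tilde G$, both $\Lambda-\tilde G$ and $\Lambda-V(t)$ are at least a positive constant times $\eta$. The point therefore satisfies (11) and has $F>V(t)$, a contradiction. ∎

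## 6. Proof of Corollaries 2 and 3

We need the estimates
$$s^2-\frac{s(1-s)}{K-1}\le G_K(s)\le s^2 .\tag{12}$$
The left side is convex and agrees with $G_K$ at the points $m/K$, which gives the first inequality. The second follows from $2mx-m(m+1)\le\frac m{m+1}x^2$ with $x=Ks$ and $m\le K-1$.

**Corollary 2.** Let $c^*:=\min_{3/8\le a\le1/2}c(a)$, so that $c^*\le c(1/2)=1/2$. By Theorem 2 and the proof of Lemma 4, $C_K(t)\le t/c^*$ for $t\in(0,1/2]$. Equality holds at $t=c^*s(a)h(a)$, where $a$ is a minimizer. Codes with $\bar p>1/2$ have $\bar p/R>1/2$. Hence $c_K=c^*$.

We have $h(\phi^{-2})=0.95941\ldots$, which lies between $1-\frac1{24}$ and $1-\frac1{25}$. Lemma 4(i) therefore gives $c_K=\log_\phi2-1$ for $K\le25$, and strict inequality for $K\ge26$. By (12), $h(a)\le s(a)\le h(a)+1/K$, which gives the limit. ∎

**Corollary 3.** The lower bound is Theorem 1. For the upper bound, put
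$$a:=a_t,\qquad s_0:=h(a),\qquad\zeta:=\frac{2s_0}{\log(1/a)} .$$
Since $0.612\,h(0.388)>0.589$, we have $a\ge0.388$. It follows that $\zeta>1.4$. We also have $\zeta\lambda\le s_0^2$, which is equivalent to
$$2\Big(1-\frac{\log(1-a)}{\log a}\Big)\le h(a).$$
Indeed, the left side decreases in $a$, the right side increases, and at $a=0.388$ their values are $0.9627\ldots$ and $0.9634\ldots$.

Suppose $p_{\max}\le t$, so that $\bar p\le t$. By (10), (12) and the inequality $s^2\ge2s_0s-s_0^2$,
$$\begin{aligned}R+\frac1{4(K-1)}&\ge2s_0\sigma-s_0^2w\\&=\zeta R-\zeta\lambda\bar p+(\zeta\lambda-s_0^2)w\\&\ge\zeta R+\zeta\lambda(1-t)-s_0^2\\&=\zeta(R-s_0^2)+s_0^2 .\end{aligned}$$
The last step uses $1-t=(1-a)s_0$ and $\lambda(1-a)=\log(1/a)-s_0$. Thus $(\zeta-1)(R-s_0^2)\le\frac1{4(K-1)}$, and the result follows. ∎

## 7. Discussion

Our examples are not OR-closed, and they do not contradict Conjecture 1. They show that a proof of any bound above $\tau$ must use more than cross-closure. In the many-user example, every failure of closure occurs between two words of the same class $B_k$, and the classes can be arbitrarily small in relative size. Hypercontractive couplings rarely select such pairs. Corollary 1 does not cover a constraint on maximal correlation alone, since a coupling of maximal correlation $\rho$ may put mass $\rho$ on the diagonal.

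Two questions remain open. Is $t_K=\tau$ for every $K$? Does $C_K^{\max}(t)=h(a_t)^2$ hold throughout $(\tau,1/2]$? Lemma 3 uses only the average frequency, so it also allows codes padded with unused coordinates. Such codes can be excluded only by using the constraint on each coordinate separately, which our converse does not do.
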